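\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\mT}{^{\mathrm{T}}}
\newcommand{\Ar}{A_{\mathrm{r}}}
\newcommand{\Br}{B_{\mathrm{r}}}
\newcommand{\xr}{x_{\mathrm{r}}}
\newcommand{\xri}{x_{\mathrm{r_i}}}
\newcommand{\eL}{e_{\mathrm{L}}}
\newcommand{\eH}{e_{\mathrm{H}}}
\newcommand{\lmin}{\lambda_{\mathrm{min}}}
\newcommand{\lmax}{\lambda_{\mathrm{max}}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\rp}{\mathrm{p}}
\newcommand{\rd}{\mathrm{d}}

\begin{document}

\title{Simplifying the Analysis of Frequency-Limited Adaptive Control using Decoupled System Error Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the stability and performance theorem of Yucelen, De La Torre, and Johnson for adaptive control with frequency-limited system error dynamics. The setting is theirs: state feedback, a constant matched uncertainty with a known continuous basis, an unknown positive diagonal control effectiveness, a bounded command, and positive gains. We observe that the error driving the update law is a convex combination of the true tracking error and the high-frequency error, and that these two signals obey uncoupled linear equations with a common input. The classical Lyapunov calculation then applies with no cross terms to estimate and no constants to tune. It yields stability, asymptotic tracking, and the transient bound, including the limiting value of the free parameter in that bound.
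\end{abstract}

\section{Introduction}

Model reference adaptive controllers make an uncertain system follow a reference system without a prior bound on the uncertainty. Their tracking error can be large while the controller is learning. A high learning rate reduces this error, but tends to make the control signal oscillate.

One remedy is to feed the system error back into the reference system. The authors in \cite{sk,lav} use a constant feedback gain for this purpose, and the authors in \cite{gal1,gal2} quantify the resulting transients. Yucelen, De La Torre, and Johnson \cite{ydj} feed back only the difference between the error and a low-pass filtered copy of it. Their main result, \cite[Theorem 5.1]{ydj}, establishes Lyapunov stability, convergence to the ideal reference system, and a worst-case transient bound.

The proof in \cite{ydj} is the only proof of that theorem known to us. It treats the system error, weight error, filter state, and reference deviation as four coupled states. Specifically, it builds a four-term Lyapunov function whose last weight is tuned to the gains and to a free parameter $\xi$. It then absorbs an indefinite cross term by Young's inequality with a second tuned constant, and applies Barbalat's lemma after bounding the second derivative of the Lyapunov function.

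This paper proves the same theorem, under the same assumptions (Section 3), by removing the coupling. One of the four states is redundant, and two of the others can be replaced by errors that do not interact except through their common input (Lemma 4.1). In these coordinates the derivative of the Lyapunov function is visibly nonpositive, and the true tracking error is itself a state. Neither tuned constant is needed.

The decoupling is our contribution, and the tools applied after it are known. Adding the energies of systems connected in parallel is standard in passivity theory \cite{dv}. The Cauchy--Schwarz estimate of the reference deviation is used for constant error feedback in \cite[Section II.B]{gal2}; see also \cite[Theorem 9]{gal1}. The convergence step is Tao's alternative to Barbalat's lemma \cite{tao,fw}, whose one-line proof we include.

\section{Notation}

We write $\lmin(\cdot)$ and $\lmax(\cdot)$ for the extreme eigenvalues of a symmetric matrix, $\|\cdot\|_2$ for the Euclidean norm, and $\|\cdot\|_{\mathrm{F}}$ for the Frobenius norm. For a positive-definite $P$, let $|v|_P\triangleq(v\mT Pv)^{1/2}$. For a signal $v(t)$, let $\|v\|_{\mathcal{L}_\infty}\triangleq\max_i\sup_{t\ge0}|v_i(t)|$, so that
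\begin{equation}
\|v\|_{\mathcal{L}_\infty}\le\lmin^{-1/2}(P)\,\sup_{t\ge0}|v(t)|_P. \label{norms}
\end{equation}
Time arguments are omitted where no confusion can arise.

\section{Preliminaries}

We recall the architecture of \cite{ydj}. The plant and the command integrator are
\[
\dot x_\rp=A_\rp x_\rp+B_\rp\Lambda u+B_\rp W_\rp\mT\sigma_\rp(x_\rp),\qquad
\dot x_{\mathrm{c}}=E_\rp x_\rp-c .
\]
The constant matrices $W_\rp$ and $\Lambda$ are unknown, $\Lambda$ is diagonal and positive definite, and the command $c(t)$ is bounded and piecewise continuous. The known basis $\sigma_\rp$ is continuous.\footnote{The regularity of $\sigma_\rp$ is left implicit in \cite{ydj}. Our estimates use only that it is bounded on bounded sets. Continuity ensures that solutions exist and can be continued while they remain bounded. Uniqueness is not needed.} Put
\[
x\triangleq\begin{bmatrix}x_\rp\\ x_{\mathrm{c}}\end{bmatrix},\quad
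\sigma(x)\triangleq\begin{bmatrix}\sigma_\rp(x_\rp)\\ x\end{bmatrix},\quad
A\triangleq\begin{bmatrix}A_\rp&0\\E_\rp&0\end{bmatrix},\quad
B\triangleq\begin{bmatrix}B_\rp\\0\end{bmatrix},\quad
\Br\triangleq\begin{bmatrix}0\\-I\end{bmatrix},
\]
and choose $K$ so that $\Ar\triangleq A-BK$ is Hurwitz. With the control law $u=-Kx-\hat W\mT\sigma(x)$, the closed loop is
\begin{equation}
\dot x=\Ar x+\Br c+d,\qquad d\triangleq-B\Lambda\tilde W\mT\sigma(x), \label{plant}
\end{equation}
where $\tilde W\triangleq\hat W-W$ and $W\mT\triangleq[\Lambda^{-1}W_\rp\mT,\ (\Lambda^{-1}-I)K]$.

Let $e\triangleq x-\xr$ be the system error and $\eH\triangleq e-\eL$ its high-frequency content. For gains $\gamma,\kappa,\eta>0$, the ideal reference system, modified reference system, filter, and update law are
\begin{align}
\dot x_{\mathrm{r_i}}&=\Ar\xri+\Br c, & \xri(0)&=\xr(0), \label{ideal}\\
\dot x_{\mathrm{r}}&=\Ar\xr+\Br c+\kappa\eH, && \label{modified}\\
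\dot e_{\mathrm{L}}&=\Ar\eL+\eta\eH, & \eL(0)&=0, \label{filter}\\
\dot{\hat W}&=\gamma\sigma(x)e\mT PB. && \label{update}
\end{align}
Here $P$ and $R$ are symmetric and positive definite, with $\Ar\mT P+P\Ar+R=0$. We write $e_0\triangleq e(0)$ and $\tilde W_0\triangleq\tilde W(0)$, and denote the reference deviation by $\tilde x\triangleq\xr-\xri$.

Finally, let $\rho\triangleq\lmin(R)/\lmax(P)$. Since $2v\mT P\Ar v=-v\mT Rv\le-\rho|v|_P^2$, we have
\begin{equation}
|\mathrm{e}^{\Ar t}v|_P\le\mathrm{e}^{-\rho t/2}|v|_P,\qquad t\ge0. \label{decay}
\end{equation}

\section{Decoupled System Error Dynamics}

Let $z\triangleq x-\xri=e+\tilde x$ be the true tracking error, and let $\theta\triangleq\kappa/(\kappa+\eta)\in(0,1)$.

\medskip
\textit{Lemma 4.1}. Along any solution of \eqref{plant}--\eqref{update},
\begin{align}
\dot z&=\Ar z+d, & z(0)&=e_0, \label{z}\\
\dot e_{\mathrm{H}}&=\Ar\eH-(\kappa+\eta)\eH+d, & \eH(0)&=e_0, \label{h}
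\end{align}
and
\begin{equation}
e=(1-\theta)z+\theta\eH. \label{convex}
\end{equation}

\textit{Proof}. Subtracting \eqref{ideal} from \eqref{plant} gives \eqref{z}. Subtracting \eqref{modified} from \eqref{plant} gives $\dot e=\Ar e-\kappa\eH+d$, and subtracting \eqref{filter} from this gives \eqref{h}. Since $\theta(\kappa+\eta)=\kappa$, the difference $w$ of the two sides of \eqref{convex} satisfies $\dot w=\Ar w$ and $w(0)=0$. Hence $w\equiv0$. \hfill$\square$

\medskip
\textit{Remark 4.1}. Equation \eqref{z} is the error equation of standard model reference adaptive control. Equation \eqref{h} is the error equation for constant error feedback with gain $\kappa+\eta$. Thus the update law sees a weighted average of two familiar systems with the same input, and the natural Lyapunov function is the same average of their energies.

\section{Transient and Steady-State Performance}

The following statement is \cite[Theorem 5.1]{ydj}, with the value $\xi=1$ now allowed.

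\medskip
\textit{Theorem 5.1}. Consider the system \eqref{plant}--\eqref{update} under the assumptions of Section 3. For every initial value $(e_0,\tilde W_0,0,0)$, the solution $(e,\tilde W,\eL,\tilde x)$ exists for all $t\ge0$ and is Lyapunov stable, its norm being at most a fixed multiple of its initial norm. Moreover, $\lim_{t\to\infty}\bigl(x(t)-\xri(t)\bigr)=0$, and for every $\xi\in(0,1]$,
\begin{equation}
\|x-\xri\|_{\mathcal{L}_\infty}\le\sqrt{\frac{\epsilon_\V}{\lmin(P)}}\Biggl(1+\sqrt{\frac{\kappa\lmax(P)}{2\xi\lmin(R)}}\Biggr), \label{bound}
\end{equation}
where $\epsilon_\V\triangleq\gamma^{-1}\|\tilde W_0\Lambda^{1/2}\|_{\mathrm{F}}^2+\lmax(P)\|e_0\|_2^2$.

\medskip
\textit{Proof}. Let
\[
\V\triangleq(1-\theta)|z|_P^2+\theta|\eH|_P^2+\gamma^{-1}\|\tilde W\Lambda^{1/2}\|_{\mathrm{F}}^2,
\]
so that $\V(0)\le\epsilon_\V$. By \eqref{update}, the last term has derivative $2e\mT PB\Lambda\tilde W\mT\sigma(x)=-2e\mT Pd$. By Lemma 4.1, the input $d$ contributes $2e\mT Pd$ to the derivative of the first two terms. These cancel, and
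\[
\dot\V=-(1-\theta)z\mT Rz-\theta\eH\mT R\eH-2\kappa|\eH|_P^2 .
\]
Integrating,
\begin{equation}
\V(t)+(1-\theta)\rho\int_0^t|z|_P^2\,\rd s+2\kappa\int_0^t|\eH|_P^2\,\rd s\le\epsilon_\V. \label{energy}
\end{equation}

\textit{Stability}. By \eqref{convex}, the signals $e$, $\eL=e-\eH$, and $\tilde x=z-e$ are fixed linear combinations of $z$ and $\eH$. So \eqref{energy} bounds $(e,\tilde W,\eL,\tilde x)$ by a fixed multiple of $\sqrt{\epsilon_\V}$, which is the stability claim. Since $\xri$ is bounded, so are $x$ and $d$, and the solution exists for all $t\ge0$.

\textit{Convergence}. By \eqref{z}, $\dot z$ is bounded. Hence $\bigl|\frac{\rd}{\rd t}|z|_P^3\bigr|\le3|z|_P^2|\dot z|_P$ is integrable by \eqref{energy}, and $|z(t)|_P$ has a limit. The limit is zero because $z$ is square integrable.

\textit{Transient bound}. By \eqref{convex} and convexity, $|e|_P^2\le\V\le\epsilon_\V$. By \eqref{ideal} and \eqref{modified}, $\dot{\tilde x}=\Ar\tilde x+\kappa\eH$ with $\tilde x(0)=0$. Thus \eqref{decay}, the Cauchy--Schwarz inequality, and \eqref{energy} give
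\begin{equation}
|\tilde x(t)|_P^2\le\Bigl(\kappa\int_0^t\mathrm{e}^{-\rho(t-s)/2}|\eH(s)|_P\,\rd s\Bigr)^2
\le\frac{\kappa^2}{\rho}\int_0^t|\eH|_P^2\,\rd s\le\frac{\kappa\epsilon_\V}{2\rho}. \label{cs}
\end{equation}
Now $z=e+\tilde x$ and \eqref{norms} yield \eqref{bound} for $\xi=1$, and hence for every smaller $\xi>0$. \hfill$\square$

\medskip
The proof is complete, and the remarks below only record by-products.

\medskip
\textit{Remark 5.1}. The convergence argument applies to $\eH$ as well, so $e$, $\eL$, and $\tilde x$ also tend to zero. Stability persists if $\eL(0)$ and $\tilde x(0)$ are perturbed away from zero. Indeed, for any initial values, $\zeta\triangleq e+(\kappa/\eta)\eL$ satisfies $\dot\zeta=\Ar\zeta+d$ and $e=(1-\theta)\zeta+\theta\eH$. So $\V$, with $\zeta$ in place of $z$, is again nonincreasing, and it controls $e$, $\eL$, and $\tilde W$. The remaining coordinate $w=\tilde x-(\kappa/\eta)\eL$ satisfies $\dot w=\Ar w$.

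\medskip
\textit{Remark 5.2}. By \eqref{convex}, $\tilde x=\theta(z-\eH)$ and $\eL=(1-\theta)(z-\eH)$. Hence $\tilde x=(\kappa/\eta)\eL$, which is the redundancy mentioned in the introduction, and
\begin{equation}
(1-\theta)|z|_P^2+\theta|\eH|_P^2=|e|_P^2+\frac{\kappa}{\eta}|\eL|_P^2=|e|_P^2+\frac{\eta}{\kappa}|\tilde x|_P^2. \label{variance}
\end{equation}
Thus $\V$ is the Lyapunov function of \cite{ydj} without its tuned fourth term, written in coordinates that decouple the dynamics. Inserting \eqref{variance} and the integral estimate in \eqref{cs} into \eqref{energy} gives
\[
|e|_P^2+\frac{\eta+2\rho}{\kappa}|\tilde x|_P^2\le\epsilon_\V .
\]
Applying the Cauchy--Schwarz inequality to $|z|_P\le|e|_P+|\tilde x|_P$ then sharpens \eqref{bound} to
\[
\|x-\xri\|_{\mathcal{L}_\infty}\le\sqrt{\frac{\epsilon_\V}{\lmin(P)}\Bigl(1+\frac{\kappa}{\eta+2\rho}\Bigr)} .
\]
Unlike \eqref{bound}, this estimate improves as the filter gain $\eta$ increases.

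\medskip
\textit{Remark 5.3}. Equation \eqref{h} also makes the suppression of high-frequency content explicit. The signal $g\triangleq\eH-\mathrm{e}^{-\kappa t}e_0$ satisfies $g(0)=0$ and
\[
\dot g=\Ar g-(\kappa+\eta)g+d+\mathrm{e}^{-\kappa t}(\Ar-\eta I)e_0 .
\]
Variation of constants and \eqref{decay} give
\[
|\eH(t)-\mathrm{e}^{-\kappa t}e_0|_P\le\frac{\sup_{0\le s\le t}|d(s)|_P+|(\Ar-\eta I)e_0|_P}{\kappa+\eta}.
\]
On any time interval $[0,T]$ where $d$ is bounded independently of $\kappa$, this is the $\mathcal{O}(\kappa^{-1})$ estimate that \cite[Theorem 6.1]{ydj} derives by singular perturbation theory. We do not claim that estimate without such a bound on $d$, and we do not treat the time-varying extension in \cite[Section 7]{ydj}.

\section{Conclusion}

We showed that the frequency-limited architecture of \cite{ydj} drives its update law with a convex combination of two classical errors. For constant matched uncertainties, averaging the energies of these errors gives one energy inequality. Lyapunov stability, asymptotic tracking, and the transient bound each follow from it in a few lines.

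\end{document}
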